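# STRONG MIXING RATES AND THE LIMIT LAWS OF KERNEL DENSITY ESTIMATES FOR MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel estimates of the marginal and bivariate densities of a real-valued, stationary, aperiodic Harris recurrent Markov process. The densities are continuous, the kernel has compact support, and the estimates are centred at their expectations. We show that the strong mixing coefficients $\alpha(j)$, ordinarily used only as upper bounds, determine exactly how dependence enters the limit law. No rate or regularity is assumed for them. With $n$ observations and a window of volume $h$, where $h\to0$ and $nh\to\infty$, the central limit theorem for independent data holds if and only if $h\sum_{j\le\sqrt{n/h}}\alpha(j)\to0$. For norming sequences of the usual or smaller order we give a necessary and sufficient condition for a limit to exist. The limit is a normal vector plus a term of unit rank, whose Laplace transform is explicit in the $\alpha(j)$ and which cancels from the conditional density estimate. Without assuming densities, we also show that the absolute regularity coefficients satisfy $\beta(n)\sim2\alpha(n)$ whenever $\alpha(n)$ is a subexponential sequence, and that for irregular rates the two can be very far apart.

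*Keywords:* Conditional density estimation; Harris recurrence; mixing rates; long range dependence.

*JEL No.:* C14, C22

## 1 Introduction

Kernel density estimates computed from a time series often have the same limit distribution as under independence: they are normal, and independent at distinct points. Sufficient conditions were given for Markov processes by Roussas (1969) and Rosenblatt (1970), for strongly mixing processes by Robinson (1983) and Bosq, Merlevède and Peligrad (1999), and for reversible chains by Longla, Peligrad and Sang (2015). In Gaussian and linear models with long memory the conclusion can fail, and estimates at distinct points can be perfectly dependent in the limit (Robinson, 1991; Csörgő and Mielniczuk, 1995; Wu and Mielniczuk, 2002). Chen, Linton and Robinson (2001) review this contrast. They give a central limit theorem for the ratio of a bivariate to a marginal density estimate, which in the Markov case assumes summable $\beta$-mixing coefficients.

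One would like to know, for a given process and bandwidth, whether dependence affects the limit, and what the limit is when it does. Mixing coefficients seem unsuited to this purpose. They are suprema over all events, so a slow rate might be caused by events that have nothing to do with the point of estimation.

We show that for aperiodic Harris recurrent Markov processes with continuous densities, the strong mixing coefficients answer both questions. For each such process, the usual central limit theorem holds exactly when
$$h\sum_{j\le\sqrt{n/h}}\alpha(j)\to0,\tag{1.1}$$
where $h$ is the bandwidth of the marginal estimate, or the squared bandwidth of the bivariate one. When (1.1) fails, the existence of a limit, its shape and its scale can all be read from the same coefficients. To our knowledge, no result of this kind was previously available.

The explanation is that $\alpha(n)$, when not summable, agrees on average and to first order with the probability that the process goes $n$ steps without regenerating. The closest earlier result is that of Bolthausen (1980, 1982), who related the convergence of $\sum n^p\alpha(n)$ to the moment of order $p+2$ of the regeneration time; see also Rio (2017, Chapter 9). A limit law requires an identification with the exact constant, which moment equivalences do not provide.

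The same argument settles a second matter. In discussing their assumptions, Chen, Linton and Robinson assert that the $\alpha$- and $\beta$-mixing coefficients of such a process decay at the same rate. Geometric decay of one is known to imply geometric decay of the other (see Bradley, 2021), and Bradley (2024) constructs chains in which the two are of the same order. Drift conditions give subgeometric upper bounds on $\beta(n)$ (Meitz and Saikkonen, 2021) and lower bounds on the distance to stationarity (Brešar and Mijatović, 2024). We prove that for subexponential rates, which include all regularly varying ones, the elementary inequality $2\alpha(n)\le\beta(n)$ is an asymptotic equality. Without some regularity, the assertion is false.

Our tools are classical. Regeneration is due to Athreya and Ney (1978) and Nummelin (1978), and was applied to kernel estimates by Athreya and Atuncar (1998) and Karlsen and Tjøstheim (2001). Stable limits for renewal counts go back to Feller (1949). Wiener's lemma was used to obtain sharp renewal asymptotics by Rogozin (1973) and Chover, Ney and Wainger (1973). Sarig (2002) and Gouëzel (2004) used it to derive the decay of correlations from a given return time tail. Here we must also go in the opposite direction, from the mixing rate to that tail.

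Section 2 introduces the estimates and the regeneration structure. Section 3 gives the limit theory, the main result being Theorem 4. Section 4 compares the two mixing coefficients.

## 2 Kernel Estimates and Regeneration

Let $\{X_i\}$ be a strictly stationary, aperiodic, Harris recurrent Markov process with transition kernel $P$ and marginal distribution $\pi$. When it is real-valued and has densities, we write $f(z)$ for the marginal density, $f(y\mid z)$ for the transition density, and $f(y,z)=f(y\mid z)f(z)$. Given $X_1,\dots,X_{n+1}$, a kernel $K$ and bandwidths $a=a_n$, $c=c_n$, put
$$\widehat f_c(z)=\frac1{nc}\sum_{i=1}^nK\Big(\frac{z-X_i}{c}\Big),\qquad \widehat f_{aa}(y,z)=\frac1{na^2}\sum_{i=1}^nK\Big(\frac{y-X_{i+1}}{a}\Big)K\Big(\frac{z-X_i}{a}\Big).\tag{2.1}$$
The conditional density estimate is $\widehat f_{aac}(y\mid z)=\widehat f_{aa}(y,z)/\widehat f_c(z)$, defined arbitrarily when the denominator vanishes.

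Let $J_n$ be the law of $(X_0,X_n)$. We use $\|\cdot\|$ for the total variation norm of a signed measure and for the $\ell^1$ norm of a sequence. By the Markov property, the usual mixing coefficients are
$$\alpha(n)=\sup_{B,B'}|J_n(B\times B')-\pi(B)\pi(B')|,\qquad\beta(n)=\tfrac12\|J_n-\pi\otimes\pi\|.$$
They are nonincreasing, and $2\alpha(n)\le\beta(n)\to0$; see Bradley (2005). Integrating over level sets gives
$$|\mathrm{Cov}\{g(X_0),g'(X_n)\}|\le\alpha(n)\qquad\text{if }0\le g,g'\le1.\tag{2.2}$$

Suppose that for some probability measure $\nu$ and function $0\le s\le1$,
$$P(x,\cdot)\ge s(x)\nu(\cdot)\quad\text{for all }x,\qquad\lambda=\pi(s)>0.\tag{2.3}$$
Some power of $P$ always satisfies such a condition (Meyn and Tweedie, 2009, Section 5.2). Put $Q=P-s\otimes\nu$. We attach marks $I_i\in\{0,1\}$ to the process so that, given the past and $X_i=x$, the pair $(I_i,X_{i+1})$ falls in $\{1\}\times dy$ with probability $s(x)\nu(dy)$ and in $\{0\}\times dy$ with probability $Q(x,dy)$. By Harris recurrence, $\tau=1+\min\{i\ge0:I_i=1\}$ is almost surely finite from every starting point.

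Let $S_0<S_1<\cdots$ be the positive times at which $I_i=1$. The *cycles* $(X_i,\ S_{j-1}<i\le S_j)$, $j\ge1$, are independent. Each is distributed as $(X_i,\ 0\le i<\tau)$ for the process started from $\nu$. Write $\tau_j=S_j-S_{j-1}$, and let $N_n$ be the number of $j\ge1$ with $S_j\le n$. The probability of $n$ steps without regeneration is
$$T(n)=\Pr(I_0=\dots=I_{n-1}=0)=\pi Q^n1,$$
which decreases from $T(0)=1$ to zero.

Define the measures $\mu_k(dx)=Q^ks(x)\,\pi(dx)$ and $\nu_k=\lambda\nu Q^k$. Since $Q1=1-s$ and $\pi Q=\pi-\lambda\nu$, telescoping gives
$$\bar\mu_n(dx):=\sum_{k\ge n}\mu_k(dx)=Q^n1(x)\,\pi(dx),\qquad\bar\nu_n:=\sum_{k\ge n}\nu_k=\pi Q^n.\tag{2.4}$$
In particular $\bar\mu_0=\bar\nu_0=\pi$. Finally, let $u_0=1$ and $u_j=\nu P^{j-1}s$ be the renewal sequence generated by $\tau_1$, and put $v_j=u_j/\lambda-1$. We write $*$ for convolution of sequences indexed by $0,1,\dots$.

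**Property 1:** Both $\mu_k$ and $\nu_k$ have mass $t_k=T(k)-T(k+1)=\lambda\Pr(\tau_1>k)$. Thus $t$ is a nonincreasing probability sequence, $E\tau_1=1/\lambda$, and $T(n)=\lambda E(\tau_1-n)_+$. For bounded $g$,
$$E_\nu\sum_{0\le i<\tau}g(X_i,X_{i+1})=\lambda^{-1}Eg(X_0,X_1).\tag{2.5}$$

**Property 2:** We have $|v_j|\le\lambda^{-2}\alpha(j-1)$ for $j\ge1$, and
$$T(n)=\sum_{k<n}t_kv_{n-1-k},\qquad n\ge1.\tag{2.6}$$
Moreover $t$ has a convolution inverse $w$ with $\|w\|<\infty$ and $\sum_kw_k=1$.

Property 1 follows from (2.4). For Property 2, note that $\lambda\nu\le\pi P=\pi$. Hence (2.2) applies with $g=\lambda\,d\nu/d\pi$ and $g'=s$, and gives the bound on $v_j$. Equation (2.6) is the renewal identity $\sum_{k<n}\Pr(\tau_1>k)u_{n-1-k}=1$. Since $u_j\to\lambda>0$, the law of $\tau_1$ is aperiodic. Therefore $\sum t_kz^k=\lambda(1-Ez^{\tau_1})/(1-z)$, which equals one at $z=1$, has no zero in $|z|\le1$. By Wiener's lemma its reciprocal has absolutely summable Taylor coefficients.

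## 3 Asymptotic Theory of Density and Conditional Density Estimates

We use the following assumptions.

**Assumption M:** $\{X_i\}$ is a strictly stationary, aperiodic, Harris recurrent Markov process on a standard Borel space.

**Assumption P:** The state space is an open subset $D$ of the real line. The marginal density is continuous and positive on $D$. For every $z\in D$, $P(z,\cdot)$ has a density $f(\cdot\mid z)$, and $f(y\mid z)$ is jointly continuous on $D\times D$.

**Assumption K:** $K$ is bounded, has compact support and integrates to one. We write $\kappa=\int K^2$.

**Remarks:** (1) Assumption M corresponds to Assumption M$_\beta$(i) of Chen, Linton and Robinson (2001). We impose no mixing rate, and no bound on the joint densities at higher lags.

(2) Under P, for any finite $F\subset D$, condition (2.3) holds with $s$ vanishing near $F$. Indeed, take $z_0\in D\setminus F$ and $y_0$ with $f(y_0\mid z_0)>0$. By continuity, we can take $s$ to be a small multiple of the indicator of a short interval around $z_0$, and $\nu$ to be uniform on a short interval around $y_0$.

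(3) Slow mixing is compatible with M and P. The end of Section 4 shows, for example, that every rate $\alpha(n)\sim Cn^{-\gamma}$, $\gamma>0$, occurs.

We first compare the mixing coefficients with $T$. Put $b=t+t*t*|w|$, a summable sequence, and for $n\ge1$ define
$$\Delta_k(n)=\begin{cases}T(n-k)-T(n),&k<n,\\T(n),&k\ge n,\end{cases}\qquad e(n)=\sum_{k\ge0}b_k\Delta_k(n).$$

**Lemma 1** *Under Assumption M and (2.3), for all $n,L\ge1$,*
$$\{1-2T(L)\}T(n)-2Lt_n-e(n)\le\alpha(n)\le\tfrac12\beta(n)\le T(n)+e(n).\tag{3.1}$$
*Hence for every $\epsilon>0$ there is $C_\epsilon<\infty$ such that, for all $m$,*
$$\sum_{n=1}^m\big\{|\alpha(n)-T(n)|+|\beta(n)-2T(n)|\big\}\le\epsilon\sum_{n=1}^mT(n)+C_\epsilon.\tag{3.2}$$

To prove this, decompose according to the first and last regenerations:
$$P^n=Q^n+\sum_{i+j+k=n-1}u_j\,Q^is\otimes\nu Q^k.$$
Let $J_n^0(dx,dy)=\pi(dx)Q^n(x,dy)$, and set $v_j=0$ for $j<0$. Since $\pi\otimes\pi=\sum_{i,k}\mu_i\otimes\nu_k$, we obtain
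$$J_n-\pi\otimes\pi=J_n^0-\bar\mu_n\otimes\pi-\pi\otimes\bar\nu_n+T(n)\,\pi\otimes\pi+R_n'+R_n'',\tag{3.3}$$
where
$$R_n'=\sum_{i,k}\big(1_{\{i\ge n\}}+1_{\{k\ge n\}}-1_{\{i+k\ge n\}}\big)\,\mu_i\otimes\nu_k,\qquad R_n''=\sum_{i,k}\{v_{n-1-i-k}-T(n)\}\,\mu_i\otimes\nu_k.$$

The coefficient in $R_n'$ is $1$ if $i,k\ge n$, is $-1$ if $i,k<n\le i+k$, and is zero otherwise. Hence $\|R_n'\|\le\sum_kt_k\Delta_k(n)$. Inverting (2.6) gives $v_{n-1-k}=\sum_{l<n-k}w_lT(n-k-l)$ for every $k\ge0$. As $\sum w_l=1$,
$$|v_{n-1-k}-T(n)|\le\sum_l|w_l|\Delta_{k+l}(n).$$
Thus $\|R_n'\|+\|R_n''\|\le e(n)$. Each of the other four terms on the right of (3.3) has norm $T(n)$, which proves the upper bound in (3.1).

For the lower bound, integrate $g(x)g'(y)$ against (3.3), where $g$ is the density of $\sum_{k<L}\nu_k$ with respect to $\pi$ and $g'=1-Q^L1$. Both functions take values in $[0,1]$, and
$$\pi(g)=\pi(g')=1-T(L),\qquad\bar\mu_n(g)=\bar\nu_n(g')=T(n)-T(n+L)\le Lt_n.$$
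The contribution of $J_n^0$ is nonnegative, so (2.2) gives the lower bound.

Finally put $\Theta=\sum_{n=1}^mT(n)$. By telescoping, $\sum_{n=1}^m\Delta_k(n)\le2\min(k,\Theta)$. Hence
$$\sum_{n=1}^me(n)\le2L\|b\|+2\Theta\sum_{k\ge L}b_k.$$
Now sum (3.1), use $\sum t_n=1$, and take $L$ large to obtain (3.2). ∎

We next consider the number of cycles. Let $m=m_n$ be positive numbers with $m/n\to0$ and $n/m^2\to0$. Put $k_n=\lfloor\lambda n\rfloor$ and
$$H_n(u)=\frac n{m^2}\sum_{1\le j\le um}\alpha(j),\qquad W_n=\frac1m\sum_{j=1}^{k_n}\Big(\frac1\lambda-\tau_j\Big),\qquad W_n^*=\frac{N_n/\lambda-n}{m}.$$

**Lemma 2** *Let Assumption M and (2.3) hold.*

*(i) Suppose $H_n(u)\to H(u)<\infty$ for every $u>0$. Then $H$ is concave, $E\min(\tau_1,m)^2=O(m^2/n)$, $W_n^*-W_n\to_p0$, and $W_n\Longrightarrow W$, where the law of $W$ is determined by*
$$Ee^{\theta W}=\exp\Big\{\theta^3\int_0^\infty e^{-\theta u}H(u)\,du\Big\},\qquad\theta>0.\tag{3.4}$$

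*(ii) If $W_n^*$ is tight, every subsequence has a further subsequence along which $H_n$ converges pointwise to a finite limit.*

We begin by showing that if either of $W_n$, $W_n^*$ is tight, their difference is $o_p(1)$. We have $mW_n=n-S_{k_n}+O_p(1)$ and $mW_n^*=(N_n-k_n)/\lambda+O(1)$. For fixed $M$, the law of large numbers gives
$$\max_{|k-k_n|\le Mm}|S_k-S_{k_n}-(k-k_n)/\lambda|=o_p(m).$$
If $W_n$ is tight, this and the monotonicity of $S_k$ show that $W_n^*$ is tight. If $W_n^*$ is tight, apply the display at $k=N_n$ and $k=N_n+1$, using $S_{N_n}\le n<S_{N_n+1}$ on the event $S_0\le n$. This proves the claim.

Extend $T$ to real $y\ge0$ by $T(y)=\lambda E(\tau_1-y)_+$, and put
$$\widetilde H_n(u)=\frac n{m^2}\int_0^{um}T(y)\,dy.$$
This function is nondecreasing and concave, so $\widetilde H_n(u)\le\max(1,u)\widetilde H_n(1)$. By (3.2),
$$|H_n(u)-\widetilde H_n(u)|\le\epsilon\widetilde H_n(u)+(C_\epsilon+1)n/m^2.$$
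Thus $H_n(u)$ tends to a finite limit if and only if $\widetilde H_n(u)$ tends to the same limit. Also $\lambda E\min(\tau_1,m)^2\le2\int_0^mT(y)\,dy$. This gives the first two assertions of (i).

For $x>0$ let
$$\Psi(x)=E(e^{-x\tau_1}-1+x\tau_1)=\frac{x^2}{\lambda}\int_0^\infty e^{-xy}T(y)\,dy.$$
Since $0\le\Psi(x)\le x/\lambda$, we have $\log Ee^{-x\tau_1}=-x/\lambda+\Psi(x)+O(x^2)$ as $x\to0$. Taking $x=\theta/m$ and integrating by parts,
$$\log Ee^{\theta W_n}=\frac{k_n}{\lambda n}\,\theta^3\int_0^\infty e^{-\theta u}\widetilde H_n(u)\,du+O(n/m^2).$$
If $\widetilde H_n\to H$, dominated convergence shows that $Ee^{\theta W_n}$ tends to the right side of (3.4) for every $\theta>0$. The sequence is tight, because $EW_n=0$ implies $E|W_n|\le2Ee^{W_n}$. By uniform integrability every limit point satisfies (3.4), and a moment generating function on an open interval determines the law. This proves (i). Note that the convergence of $W_n$ did not use $m/n\to0$.

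For (ii) it suffices, by Helly's theorem and concavity, to show that $\widetilde H_n(1)$ is bounded. Suppose it tends to infinity along a subsequence. Choose $m'>m$ with $nm'^{-2}\int_0^{m'}T=1$. Then $1\ge(m/m')^2\widetilde H_n(1)$, so $m/m'\to0$. Apply the preceding paragraph with $m'$ in place of $m$. Along a further subsequence, $(m/m')W_n$ has a limit satisfying (3.4) with $H(1)=1$, and this limit is not identically zero. That contradicts the tightness of $W_n$. ∎

The third lemma separates the local fluctuations of a kernel sum from those of $N_n$. Fix a finite $F\subset D$ and choose (2.3) as in Remark (2). Let $F_n$ be the set of points within $\epsilon_n$ of $F$, where $\epsilon_n\to0$. Let $p_n$ and $q_n$ be uniformly bounded functions vanishing outside $F_n$ and $F_n\times F_n$ respectively, and put
$$g_{ni}=p_n(X_i)+q_n(X_i,X_{i+1}).$$

**Lemma 3** *Let Assumptions M and P hold. Suppose $h\to0$, $nh\to\infty$, and*
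$$E|p_n(X_0)|+E|q_n(X_0,X_1)|=O(h),\quad E|q_n(X_0,X_1)p_n(X_1)|=o(h),\quad Eg_{n0}^2/h\to\varsigma^2.\tag{3.5}$$
*Then there are variables $Z_n\Longrightarrow\mathcal N(0,\varsigma^2)$ such that*
$$\sum_{i=1}^n(g_{ni}-Eg_{n0})=\sqrt{nh}\,\{Z_n+o_p(1)\}+(N_n/\lambda-n)\,Eg_{n0}.\tag{3.6}$$
*If also the hypothesis of Lemma 2(i) holds and $n/(hm^2)$ is bounded, then $(Z_n,W_n)$ converges in distribution to a pair of independent variables.*

Take $n$ so large that $s=0$ on $F_n$. We first show that
$$\eta_n:=\sup_{z\in F_n}\Pr\nolimits_z(X_j\in F_n\text{ for some }1\le j<\tau)\to0.\tag{3.7}$$
The probability equals $\int f(y\mid z)\varphi_n(y)\,dy$, where $\varphi_n(y)=\Pr_y(X_j\in F_n\text{ for some }0\le j<\tau)$. For $y\notin F$ we have $\varphi_n(y)\to0$, since almost surely $\tau$ is finite and no $X_j$ lies in $F$. If $z_n\to z\in F$, then $\int|f(y\mid z_n)-f(y\mid z)|\,dy\to0$ by Scheffé's lemma. Dominated convergence now gives (3.7). By the strong Markov property, a visit to $F_n$ is followed by at least $l$ more in the same cycle with conditional probability at most $\eta_n^l$.

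Let $Y_j$ be the sum of $g_{ni}$ over the $j$th cycle. Let $\bar Y_j$ be the corresponding sum of $\bar g_{ni}=|p_n(X_i)|+|q_n(X_i,X_{i+1})|$. No cycle ends at a point of $F_n$, so these sums depend only on the $j$th cycle. The triples $(Y_j,\bar Y_j,\tau_j)$ are therefore independent and identically distributed. By (2.5), $EY_1=\lambda^{-1}Eg_{n0}$ and $E\bar Y_1=O(h)$.

The diagonal terms of $EY_1^2$ sum to $\lambda^{-1}Eg_{n0}^2$. Among the other terms, those whose earlier factor is $p_n(X_i)$ require a further visit to $F_n$ after time $i$, and contribute $O(\eta_nh)$. Those whose earlier factor is $q_n(X_i,X_{i+1})$ require a further visit after time $i+1$, and also contribute $O(\eta_nh)$, apart from the products $q_n(X_i,X_{i+1})p_n(X_{i+1})$. These last contribute $o(h)$ by (2.5) and (3.5).

Next, $\bar Y_1^3\le3\sum_i\bar g_{ni}(\sum_{j\ge i}\bar g_{nj})^2$, with both sums over the cycle. Condition at time $i$ for the part of $\bar g_{ni}$ due to $p_n$, and at time $i+1$ for the part due to $q_n$. In either case the squared sum has bounded conditional expectation. Thus
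$$\mathrm{Var}\,Y_1=\lambda^{-1}h\{\varsigma^2+o(1)\},\qquad E\bar Y_1^3=O(h).\tag{3.8}$$

By Lyapunov's theorem,
$$Z_n=(nh)^{-1/2}\sum_{j\le k_n}(Y_j-EY_1)\Longrightarrow\mathcal N(0,\varsigma^2).$$
The terms with $i\le S_0$ contribute $O_p(1)$ to $\sum_{i\le n}g_{ni}$. The last, incomplete cycle contributes at most $\max_{j\le n+1}\bar Y_j=O_p((nh)^{1/3})$. Since $N_n/n\to\lambda$, Kolmogorov's inequality shows that replacing $N_n$ by $k_n$ in $\sum_{j\le N_n}(Y_j-EY_1)$ causes an error $o_p(\sqrt{nh})$. This proves (3.6).

For the independence, fix real $\theta,\theta'$, and put $\phi=\exp(\mathrm i\theta Y_1/\sqrt{nh})$ and $\psi=\exp(-\mathrm i\theta'\tau_1/m)$. The joint characteristic function of $(Z_n,W_n)$ differs from the product of the marginal ones by at most
$$n|E\phi\psi-E\phi\,E\psi|\le C\,\frac{\sqrt{n/h}}{m}\,\big[E\{|Y_1|\min(\tau_1,m)\}+E|Y_1|\,E\tau_1\big].\tag{3.9}$$
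The second term in brackets is $O(h)$. For any $M>0$, the first is at most
$$M\,E(\tau_1;Y_1\ne0)+\{E(Y_1^2;|Y_1|>M)\}^{1/2}\{E\min(\tau_1,m)^2\}^{1/2}.$$
Here $\Pr(Y_1\ne0)\le\pi(F_n)/\lambda\to0$ and $E\tau_1<\infty$, so the first summand tends to zero. By (3.8) and Lemma 2(i), the second is at most $C(h/M)^{1/2}m/\sqrt n$. Hence the upper limit of (3.9) is at most $CM^{-1/2}$. Let $M\to\infty$. ∎

We can now state the main result. It treats the two estimates in (2.1) together. In the marginal case put $\widehat f=\widehat f_c$, $h=c$ and $d=1$. In the bivariate case put $\widehat f=\widehat f_{aa}$, $h=a^2$ and $d=2$. In each case $f$ denotes the density being estimated.

**Theorem 4** *Let Assumptions M, P and K hold, with $h\to0$ and $nh\to\infty$. Let $x_1,\dots,x_p$, $p\ge1$, be distinct points of $D^d$ at which $f$ is positive. Let $r_n\to\infty$ satisfy $r_n^2/(nh)\to\sigma^2\in[0,\infty)$. Then the vector*
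$$\big(r_n\{\widehat f(x_l)-E\widehat f(x_l)\}\big)_{l=1}^p\tag{3.10}$$
*converges in distribution if and only if*
$$H(u)=\lim_{n\to\infty}\frac{r_n^2}{n}\sum_{1\le j\le un/r_n}\alpha(j)\tag{3.11}$$
*exists and is finite for every $u>0$. The limit is then*
$$\big(\sigma\{\kappa^df(x_l)\}^{1/2}G_l+f(x_l)W\big)_{l=1}^p,\tag{3.12}$$
*where $G_1,\dots,G_p,W$ are independent, the $G_l$ are standard normal, and $W$ has the law (3.4).*

*Hence the variables $\sqrt{nh}\{\widehat f(x_l)-E\widehat f(x_l)\}$ converge jointly to independent $\mathcal N(0,\kappa^df(x_l))$ variables if and only if (1.1) holds.*

To prove the theorem, take $m=n/r_n$. Then $m/n\to0$ and $n/m^2=O(h)$, and the expression under the limit in (3.11) is $H_n(u)$. Let $F$ consist of the coordinates of the $x_l$. For real $\theta_1,\dots,\theta_p$, write
$$\sum_l\theta_l\widehat f(x_l)=\frac1{nh}\sum_{i=1}^ng_{ni},$$
with $q_n=0$ in the marginal case and $p_n=0$ in the bivariate case. The kernel windows around the $x_l$ are eventually disjoint. So (3.5) holds with $\varsigma^2=\kappa^d\sum\theta_l^2f(x_l)$, and $Eg_{n0}/h\to\sum\theta_lf(x_l)$. By (3.6),
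$$r_n\sum_l\theta_l\{\widehat f(x_l)-E\widehat f(x_l)\}=\sigma Z_n+\Big\{\sum_l\theta_lf(x_l)+o(1)\Big\}W_n^*+o_p(1).\tag{3.13}$$
If (3.11) holds, Lemmas 2 and 3 and the Cramér–Wold device give (3.12).

Conversely, suppose (3.10) converges. Applying (3.13) to its first coordinate shows that $W_n^*$ is tight. By Lemma 2(ii), every subsequence has a further subsequence along which (3.11) holds for some $H$. By the part already proved, the limit law of the first coordinate then has logarithmic moment generating function
$$\tfrac12\theta^2\sigma^2\kappa^df(x_1)+\{\theta f(x_1)\}^3\int_0^\infty e^{-\theta f(x_1)u}H(u)\,du,\qquad\theta>0.$$
This determines the Laplace transform of $H$, and hence the continuous function $H$ on $(0,\infty)$. So (3.11) holds along the whole sequence.

For the last assertion take $r_n=\sqrt{nh}$. The limit is the stated normal one exactly when $H\equiv0$. Because $\alpha$ is nonincreasing, $H_n(u)=O(H_n(1))$ for each $u$. Thus $H\equiv0$ is equivalent to $H_n(1)\to0$, which is (1.1). ∎

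Summability of $\alpha(j)$ is therefore exactly the condition under which the usual theorem holds for *all* bandwidths with $h\to0$ and $nh\to\infty$. It clearly implies (1.1). If it fails, then (1.1) fails for $h=1/\sum_{j\le\sqrt n}\alpha(j)$.

For a given bandwidth much less is needed. Suppose $\alpha(j)\sim Cj^{-\gamma}$ with $0<\gamma<1$. Then (1.1) holds if and only if $hn^{(1-\gamma)/(1+\gamma)}\to0$. If this product tends to infinity, the theorem applies with $r_n=n^{\gamma/(1+\gamma)}$ and $\sigma=0$. It gives, jointly in $l$,
$$n^{\gamma/(1+\gamma)}\{\widehat f(x_l)-E\widehat f(x_l)\}\Longrightarrow f(x_l)W,\qquad Ee^{\theta W}=\exp\{C\,\Gamma(1-\gamma)\,\theta^{1+\gamma}\}.$$
This is a stable law of index $1+\gamma$, totally skewed to the left. Even its scale depends on the process only through the mixing rate.

With the usual bandwidth $c\propto n^{-1/5}$, the marginal estimate behaves as under independence if and only if $\gamma>2/3$. With $a=c\propto n^{-1/6}$, the order recommended for conditional densities, the numerator of $\widehat f_{aac}$ does so if and only if $\gamma>1/2$, and the denominator if and only if $\gamma>5/7$.

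The ratio behaves better than either of its parts, because the term in $W$ is proportional to the density being estimated. That conditional estimates need no mixing rate is in line with Yakowitz (1989) and Karlsen and Tjøstheim (2001). We record the form that covers both leading bandwidth choices of Chen, Linton and Robinson (2001), namely $c=a$ and $c=a^2$.

**Theorem 5** *Let Assumptions M, P and K hold, with $a,c\to0$, $na^2\to\infty$ and $a^2/c\to\chi\in[0,\infty)$. For $y,z\in D$ put $\varrho_n=E\widehat f_{aa}(y,z)/E\widehat f_c(z)$. Then, whatever the mixing rate,*
$$\sqrt{na^2}\,\{\widehat f_{aac}(y\mid z)-\varrho_n\}\Longrightarrow\mathcal N\Big(0,\ \frac{\kappa^2f(y\mid z)+\chi\kappa f(y\mid z)^2}{f(z)}\Big).$$

To see this, apply Lemma 3 with $h=a^2$ and
$$q_n(z',y')=K\Big(\frac{z-z'}a\Big)K\Big(\frac{y-y'}a\Big),\qquad p_n(z')=-\varrho_n\frac{a^2}cK\Big(\frac{z-z'}c\Big).$$
Here $\varrho_n\to f(y\mid z)$, and $E|q_n(X_0,X_1)p_n(X_j)|=O(a^3)$ for $j=0,1$. Thus (3.5) holds with $\varsigma^2=\kappa^2f(y,z)+\chi\kappa f(y\mid z)^2f(z)$. Since $Eg_{n0}=0$, the last term of (3.6) vanishes, and
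$$\sqrt{na^2}\,\{\widehat f_{aa}(y,z)-\varrho_n\widehat f_c(z)\}\Longrightarrow\mathcal N(0,\varsigma^2).$$
A second application of (3.6), with $h=c$, gives $\widehat f_c(z)\to_pf(z)$. Slutsky's lemma completes the proof. ∎

## 4 Comparison of the Strong Mixing and Absolute Regularity Coefficients

In this section only Assumption M is needed. A positive nonincreasing sequence $A(n)\to0$ is called *subexponential* if, for large $n$, it equals $\Pr(\zeta_1\ge n)$, where $\zeta_1,\zeta_2,\dots$ are independent, identically distributed, nonnegative integer variables with
$$\Pr(\zeta_1+\zeta_2\ge n)\sim2A(n).$$
Examples are regularly varying sequences and $\exp(-n^\gamma)$, $0<\gamma<1$. We use three standard facts (Foss, Korshunov and Zachary, 2013, Chapter 3).

**(S1)** $A(n+1)\sim A(n)$. Consequently $\rho^n=o(A(n))$ for every $0<\rho<1$.

**(S2)** A nonincreasing sequence asymptotic to a positive multiple of $A$ is subexponential.

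**(S3)** For every $\epsilon>0$ there is $C$ such that $\Pr(\zeta_1+\dots+\zeta_k\ge n)\le C(1+\epsilon)^kA(n)$ for all $k$ and $n$.

**Lemma 6** *Let Assumption M and (2.3) hold, and let $A$ be subexponential. If one of $\alpha$, $\beta$, $T$ is $O(A)$, then so are the others, $t_n=o(A(n))$, and*
$$\alpha(n)=T(n)+o(A(n)),\qquad\beta(n)=2T(n)+o(A(n)).$$

We may assume $A(n)=\Pr(\zeta_1\ge n)$ for all $n$. We first show that $\alpha=O(A)$ implies $T=O(A)$. Let $\xi$ have law $t$ and be independent of the $\zeta_j$. Property 2 and (S1) give $|v_j|\le CA(j+1)$ for all $j\ge0$. So by (2.6),
$$T(n)\le C\sum_{k<n}t_kA(n-k)=C\{\Pr(\xi+\zeta_1\ge n)-T(n)\},\qquad n\ge1.$$
Thus $\xi$ is stochastically smaller than $B(\xi+\zeta_1)$, where $B$ is an independent Bernoulli variable with mean $\vartheta=C/(1+C)<1$. Iterating this relation and passing to the limit gives
$$T(n)\le\sum_{k\ge1}(1-\vartheta)\vartheta^k\Pr(\zeta_1+\dots+\zeta_k\ge n),$$
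which is $O(A(n))$ by (S3).

Since $2\alpha\le\beta$, we may now assume $T=O(A)$. As $t$ is nonincreasing, $Lt_n\le T(n-L+1)$ for each $L$ and all large $n$. By (S1) it follows that
$$t_n=o(A(n)).\tag{4.1}$$

For a summable sequence $x$, write $\bar x(n)=\sum_{k\ge n}|x_k|$. Suppose $\bar x$ and $\bar y$ are $O(A)$. After normalization, $|x|$ and $|y|$ are stochastically dominated by a law with tail $A'=\min(1,CA)$, which is subexponential by (S2). For two independent variables with that law, the probability that both are at least $L$ and that their sum is at least $n$ is asymptotic to $2A'(L)A'(n)$. This follows from the definition and (S1). Together with (S3), we obtain
$$\overline{x*y}=O(A),\qquad\overline{x^{*k}}(n)\le C(2\|x\|)^kA(n),\tag{4.2}$$
$$\lim_{L\to\infty}\limsup_{n\to\infty}\frac1{A(n)}\sum_{i,k\ge L,\ i+k\ge n}|x_iy_k|=0.\tag{4.3}$$

Let $\mathcal C$ be the class of summable $x$ with $\bar x=O(A)$ and $x_n=o(A(n))$. It is closed under convolution. Indeed, in $(x*y)_n$ the terms having an index below $L$ contribute $o(A(n))$, and (4.3) controls the rest. By (4.1), $t\in\mathcal C$.

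We claim that $w\in\mathcal C$. Choose $L$ with $T(L)\|w\|\le1/4$. Let $t'$ be the restriction of $t$ to indices below $L$, and let $t''=t-t'$. A Neumann series shows that $t'$ has a convolution inverse $w'$ with $\|w'\|\le\frac43\|w\|$. The generating function of $t'$ is then a polynomial without zeros in the closed unit disc. So $w'$ decays geometrically and belongs to $\mathcal C$. The sequence $x=-w'*t''$ lies in $\mathcal C$, has $\|x\|\le1/3$, and satisfies
$$w=w'*\sum_{k\ge0}x^{*k}.$$
The claim follows from (4.2) and dominated convergence. Hence also $b\in\mathcal C$.

Now split the sum defining $e(n)$ into four ranges, with a new, arbitrary $L$. The terms with $k<L$ contribute $o(A(n))$ by (4.1). Those with $L\le k\le n-L$ contribute at most $\sum b_kT(n-k)$ over that range, which is controlled by (4.3). Those with $n-L<k<n$ contribute $o(A(n))$, because $b_k=o(A(k))$. Those with $k\ge n$ contribute $T(n)\bar b(n)=o(A(n))$. Thus $e(n)=o(A(n))$. The lemma follows from (3.1) on letting first $n$ and then $L$ tend to infinity. ∎

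**Theorem 7** *Let Assumption M hold.*

*(i) The series $\sum\alpha(n)$ and $\sum\beta(n)$ converge or diverge together. When they diverge, $\sum_{n\le m}\beta(n)\sim2\sum_{n\le m}\alpha(n)$.*

*(ii) If $\alpha=O(A)$ for a subexponential sequence $A$, then $\beta(n)=2\alpha(n)+o(A(n))$. In particular, if $\alpha$ is subexponential, then $\beta(n)\sim2\alpha(n)$.*

*(iii) If $\alpha(n)$ is not $O(\rho^n)$ for any $\rho<1$, then $\liminf_{n\to\infty}\beta(n)/\alpha(n)=2$.*

Choose $r$ such that $P^r$ satisfies (2.3). The process $\{X_{ri}\}$ satisfies M and has coefficients $\alpha(rn)$ and $\beta(rn)$. Let $T$ refer to this process. For $rn\le j<r(n+1)$,
$$0\le\beta(j)-2\alpha(j)\le\beta(rn)-2\alpha(rn+r).\tag{4.4}$$
Summing (4.4) and using (3.2) gives, for each $\epsilon>0$,
$$\sum_{j\le m}\{\beta(j)-2\alpha(j)\}\le\epsilon\sum_{j\le m}\alpha(j)+O(1).$$
This proves (i).

For (ii), note that $A(rn)$ is the tail of $\lfloor\zeta_1/r\rfloor$. It is subexponential, because the tail at $n$ of the sum of two such variables lies between $2A(rn)-A(rn)^2$ and $\Pr(\zeta_1+\zeta_2\ge rn)$. By Lemma 6, the right side of (4.4) is $2t_n+o(A(rn))=o(A(j))$.

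Part (iii) is analogous to the theorem of Foss and Korshunov (2007) on convolution tails. By (ii), it suffices to find a subexponential $A\ge\alpha$ with $\limsup\alpha(n)/A(n)>0$. We use the criterion of Pitman (1980). If $g$ is concave on $[0,\infty)$ and increases from $0$ to $\infty$, with $g'\to0$ and
$$\int_0^\infty\exp\{xg'(x)-g(x)\}\,g'(x)\,dx<\infty,\tag{4.5}$$
then $e^{-g}$ is the tail of a subexponential distribution. Taking integer parts as above, $A(n)=e^{-g(n)}$ is then a subexponential sequence.

Let $R$ interpolate $-\log\alpha(n)$ linearly. Then $R(0)>1$, $R$ is nondecreasing and unbounded, and $\liminf R(x)/x=0$. Put $\phi(u)=u+2\log(1+u)$, so that $1<\phi'\le3$. Start from $x_0=0$ and $g(0)=0$. Given $g(x_j)\le R(x_j)-2^{-j}$, continue $g$ by
$$g(x)=g(x_j)+\phi\big(q_j(x-x_j)\big)$$
up to the first point $x_{j+1}$ at which $g=R-2^{-j-1}$. This point exists for every $q_j>0$, and it tends to infinity as $q_j\to0$. We can therefore choose $q_j$ so that $g(x_{j+1})\ge j+1$, $q_jx_j\le1$ and, for $j\ge1$, $q_j\le q_{j-1}/3$.

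The resulting $g$ is concave, $g'\to0$, and $g\le R$. On $[x_j,x_{j+1})$, with $u=q_j(x-x_j)$,
$$xg'(x)-g(x)\le3+u\phi'(u)-\phi(u)-j\le5-j-2\log(1+u).$$
This interval thus contributes at most $3e^{5-j}$ to (4.5), and $A$ is subexponential. Finally, for $j\ge1$ and $n=\lfloor x_j\rfloor$,
$$R(n)\le g(x_j)+1\le g(n)+1+3q_0.$$
So $\alpha(n)/A(n)$ is bounded away from zero along these $n$. ∎

Our last result shows that subexponentiality in (ii) cannot be weakened within the class of convex rates satisfying (S1). It also shows that the lower limit in (iii) cannot be replaced by a limit.

**Theorem 8** *(i) Let $A$ be a positive convex sequence with $A(n)\to0$ and $A(n+1)\sim A(n)$. There is a process satisfying Assumption M with $\alpha(n)\sim A(n)$, for which $\beta(n)\sim2\alpha(n)$ holds only if $A$ is subexponential.*

*(ii) For any positive sequence $\epsilon(n)\to0$ there are a process satisfying Assumption M and integers $n_k\to\infty$ such that, for all $k\ge1$,*
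$$\alpha(n_k)\le e^{-n_k},\qquad\beta(kn_k)\ge\epsilon(n_k).$$

The construction combines an infinite-server queue with an infinite product of two-state chains. Singular components of the latter kind are the familiar way of obtaining strong mixing without absolute regularity (Rosenblatt, 1971; see also Bradley, 2021). The resulting processes do not have transition densities.

Let $A\ge0$ be any convex sequence tending to zero. Let $\Lambda_i$, $i\in\mathbb Z$, be independent nonnegative integer variables with
$$\Pr(\Lambda_i\le k)=\exp\{A(k+1)-A(k)\},\qquad k\ge0.$$
Put $U_i=\sup_{j\ge0}(\Lambda_{i-j}-j)$. Then $U_i=\max(U_{i-1}-1,\Lambda_i)$. More generally, for $n\ge1$ we have $U_n=\max(U_0-n,U_n')$, where $U_n'=\max_{0\le j<n}(\Lambda_{n-j}-j)$ is independent of $U_0$. Also
$$\Pr(U_0\le k)=e^{-A(k)},\qquad\Pr(U_n'\le k)=e^{A(k+n)-A(k)}.\tag{4.6}$$

Let $\rho=e^{-2}$. Given the whole of $U$, let the coordinates of $\Xi_i\in\{-1,1\}^{\mathbb N}$ be independent symmetric two-state Markov chains with uniform marginals. Their correlation between times $i$ and $i+1$ is $\rho$ if $U_i>0$, and zero if $U_i=0$. Then $X_i=(U_i,\Xi_i)$ is a stationary Markov process.

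The set $\{U=0\}$ is an atom, and it can be re-entered in one step. It is reached almost surely from every state, since $U_n=U_n'$ eventually whatever the initial value. So M holds, and (2.3) holds with $s=1_{\{U=0\}}$. We have $T(n)=\Pr(E_n)$, where $E_n=\{U_0>0,\dots,U_{n-1}>0\}$. By (4.6), $v_j=e^{A(j)}-1$.

Given $U$, corresponding coordinates of $\Xi_0$ and $\Xi_n$ have correlation $\rho^n$ on $E_n$ and zero off $E_n$. Expanding in products of coordinates shows that the conditional covariance of indicator functions of $X_0$ and $X_n$ is at most $\rho^n$ in absolute value. Their conditional means are $[0,1]$-valued functions $g(U_0)$ and $g'(U_n)$, and
$$|\mathrm{Cov}\{g(U_0),g'(U_n)\}|=\big|E[\{g(U_0)-Eg(U_0)\}\{g'(U_n)-g'(U_n')\}]\big|\le\Pr(U_0>n)\le A(n).$$
On the other hand, by (4.6) the events $\{U_0\le L\}$ and $\{U_n\le L\}$ have covariance $e^{-2A(L)}(e^{A(n+L)}-1)$. Therefore
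$$e^{-2A(L)}A(n+L)\le\alpha(n)\le A(n)+\rho^n.\tag{4.7}$$

Let $\Sigma_n$ be the set of pairs of states whose sign sequences have limiting empirical correlation $\rho^n$. It is null for $\pi\otimes\pi$, while $\{(X_0,X_n)\in\Sigma_n\}=E_n$ almost surely. Thus $\beta(n)\ge T(n)$.

We can improve this bound. For $L\ge1$, given the past up to time $n$ and $U_n\le L$, the event $U_{n+L}=0$ has probability at least $e^{-A(0)}$. Hence
$$\Pr(E_n,\ U_n\le L)\le e^{A(0)}\{T(n)-T(n+L+1)\}\le e^{A(0)}(L+1)t_n.$$
Evaluating $J_n-\pi\otimes\pi$ on the union of $\Sigma_n$ and $\{U_0\le L,\ U_n\le L\}$ now gives
$$\beta(n)\ge T(n)+e^{-2A(L)}A(n+L)-e^{A(0)}(L+1)t_n.\tag{4.8}$$

For (i), (4.7) gives $\alpha\sim A$. Suppose $\beta\sim2A$. Then $T=O(A)$, and (4.1) follows as before, since its proof used only (S1). By (4.8), $\limsup T(n)/A(n)\le1$. By (2.6), $T(n)\ge A(n-1)\{1-T(n)\}$. Hence $T(n)\sim A(n)\sim v_{n-1}$, and so $T(j)\le Cv_{j-1}$ for all $j\ge1$.

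The terms of (2.6) with $k<L$ sum to $\{1-T(L)+o(1)\}T(n)$. The remaining terms therefore sum to $\{T(L)+o(1)\}T(n)$. It follows that
$$\{1-T(n)\}T(n)\le\sum_{k<n}t_kT(n-k)\le\{1+CT(L)+o(1)\}T(n).$$
The tail of $t*t$ at $n$ is $T(n)$ plus this sum. Letting $L\to\infty$ shows that $T$ is subexponential. By (S2), so is $A$.

For (ii), take
$$A(n)=\sum_{k\ge1}\omega_k(1-n/n_k)_+,$$
with the constants chosen recursively. Set $\omega_1=1$. Given $\omega_k$, choose an even $n_k$, larger than its predecessors, with $\epsilon(n_k)\le(1-e^{-\omega_k/2})^{2k}$. Then put $\omega_{k+1}=\frac12\min(\omega_k,\rho^{n_k})$. Thus $A(n_k)\le\sum_{j>k}\omega_j\le\rho^{n_k}$, and (4.7) gives $\alpha(n_k)\le2\rho^{n_k}\le e^{-n_k}$.

Since $A(n_k-1)-A(n_k)\ge\omega_k/n_k$, a block of $n_k/2$ consecutive times contains an $i$ with $\Lambda_i\ge n_k$ with probability at least $1-e^{-\omega_k/2}$. When it does, $U$ is positive throughout the next block. These events are independent for disjoint blocks. Using $2k$ consecutive blocks,
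$$\beta(kn_k)\ge T(kn_k)\ge(1-e^{-\omega_k/2})^{2k}\ge\epsilon(n_k).\qquad∎$$

The same construction justifies Remark (3). Let $A$ be as in Theorem 8(i). Discard $\Xi_i$, and add to each $U_i$ an independent uniform variable on $(0,1)$. The resulting process satisfies M and P with $D=\bigcup_{k\ge0}(k,k+1)$. The proof of (4.7) shows that it has $\alpha(n)\sim A(n)$.
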